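# Combining Dependent Tests without a Multiplicity Correction: Power Inequalities in Gaussian and Log-Concave Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that several level-$\alpha$ tests of a simple null hypothesis are computed from the same data. We ask how much of their power a single level-$\alpha$ test can keep at all alternatives simultaneously. In a natural exponential family with a log-concave null density, we prove that some level-$\alpha$ test has type II error at most the weighted geometric mean of theirs. For a Gaussian mean with known covariance, we prove that some level-$\alpha$ test has probit power at least $\eta^{-1}\log\sum_i w_ie^{\eta\delta_i}$, where the $\delta_i$ are the probit powers of the given tests and $\eta=z_\alpha-18/z_\alpha$. This holds in every dimension whenever $\eta>0$, in particular for $\alpha\le10^{-5}$. No rate above $z_{\alpha/2}$ is possible, so the optimal rate is $z_\alpha+O(1/z_\alpha)$ as $\alpha\to0$. Neither inequality restricts the tests or their dependence. The combined test is specific to the level and uses the data themselves: in general, no monotone combination of the $p$-values has these guarantees. We apply the results to association tests in the Gaussian linear model.

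## 1 Introduction

In a microbiome association study, one null hypothesis is often examined by several tests on the same dataset. Kernel tests such as MiRKAT (Zhao et al., 2015) suit signals spread over many taxa, and higher criticism tests such as MiHC (Koh and Zhao, 2020) suit sparse ones. Since the signal pattern is unknown, the analyst wants one test that is powerful wherever any of the candidates is.

Most theory for combining dependent tests concerns the level. It includes worst-case merging (Vovk and Wang, 2020) and the harmonic mean and Cauchy approximations (Wilson, 2019; Liu and Xie, 2020), whose calibration remains under study (Ota, 2026; Yang and Xue, 2026). Yu et al. (2024) calibrate any monotone function of the $p$-values by a parametric bootstrap. Their aim is a test that inherits the strengths of its components. They support this by simulation, and they show that Stouffer's rule is most powerful for two correlated normal statistics with a common mean.

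General guarantees on power are more limited. The optimality of Fisher's method is asymptotic and assumes independence (Littell and Folks, 1973). Bonferroni and minimum-$p$ aggregation are compared with the components run at a reduced level (Baraud et al., 2003). Power enhancement requires a component whose size tends to zero (Fan et al., 2015). The obvious way to keep the level exactly, with no reduction, is to pick one test at random. This gives the arithmetic mean of the powers, which is about one half if one test is perfect and the other is useless.

This paper shows that much more can be kept. There are four contributions.

*First*, in natural exponential families with a log-concave null density, and at every level, the arithmetic mean of the type II errors can be replaced by their geometric mean (Theorem 1). The combined test is never worse than random selection, and its power is close to one wherever some component's power is close enough to one.

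*Second*, for a Gaussian mean with known covariance and $z_\alpha>\sqrt{18}$, the combined test can attain a soft maximum of the probit powers with rate $z_\alpha-18/z_\alpha$ (Theorem 2). This is the main result. The test loses nothing where the components are equally good. With equal weights, it is everywhere within $(\log k)/(z_\alpha-18/z_\alpha)$ probit units of the best of $k$ components.

*Third*, we establish limits. The rate cannot exceed $z_{\alpha/2}$, and the geometric mean cannot be replaced by a power mean of negative order (Theorem 3). There are also pairs of tests for which no monotone combination of the $p$-values satisfies either inequality, even with exact calibration (Proposition 1).

*Fourth*, we treat residual-based tests in the Gaussian linear model with covariates and unknown variance (Corollary 1). The geometric mean bound remains exact if the number of regressors is at most $n-2$. For any number of taxa, both bounds hold up to an explicit error.

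To our knowledge, both power inequalities are new. The soft maximum has the form of the mixability condition in prediction with expert advice (Vovk, 1998). The proofs use the inequalities of Prékopa (1973), Leindler (1972) and Ehrhard (1983). Related Gaussian convexity arguments have been applied to a single convex region (Pinelis, 2022; Fogarty, 2026) and to log-convex functions (Gozlan et al., 2017). Our main step is a second-variation inequality on the boundary of a convex set, a viewpoint developed for Ehrhard's inequality by Kolesnikov and Milman (2017).

Section 2 states the power inequalities. Section 3 gives the application, Section 4 discusses efficiency, and Section 5 concludes. Proofs are in the appendices.

## 2 Methodology

### 2.1 Revisiting the Combination of $p$-values

We observe $X\in\mathbb R^d$ from a natural exponential family
$$P_\mu(dx)=e_\mu(x)P_0(dx),\qquad e_\mu(x)=\exp\{\langle\mu,x\rangle-\Lambda(\mu)\},$$
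and test $H_0:\mu=0$. The *Gaussian model* is $P_\mu=N(\mu,I_d)$. A known nonsingular covariance reduces to this case.

A test is described by its acceptance probability $\psi:\mathbb R^d\to[0,1]$, so randomization is allowed. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $z_a=\Phi^{-1}(1-a)$. Define
$$\beta_\psi(\mu)=E_\mu\psi(X),\qquad \delta_\psi(\mu)=\Phi^{-1}\{1-\beta_\psi(\mu)\}.$$
For $\mu\ne0$, these are the type II error and the *probit power*. The test has level $\alpha$ if $\beta_\psi(0)\ge1-\alpha$. Throughout, $\psi_1,\dots,\psi_k$ are given tests with corresponding functions $\beta_i$ and $\delta_i$, and $w_1,\dots,w_k$ are positive weights with sum one.

A monotone combination rejects when the vector of $p$-values lies in a *decreasing* set, meaning that lowering a $p$-value preserves rejection. This covers the Bonferroni, Fisher, Stouffer and Cauchy rules and their dependence-adjusted versions. Such rules need not inherit power.

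**Proposition 1.** *Let $0<\alpha<1/2$ and $\varepsilon>0$. In the Gaussian model with $d=4$, there are two convex statistics whose $p$-values are independent and uniform under $H_0$ and have the following property. For every decreasing set $R\subset[0,1]^2$ of area at most $\alpha$, there is a $\mu$ such that*
$$\max_iP_\mu(p_i\le\alpha)\ge1-\varepsilon\qquad\text{and}\qquad P_\mu\{(p_1,p_2)\in R\}\le\varepsilon .$$

When the tests share one dataset, there is no need to restrict attention to functions of the $p$-values. We therefore allow any test based on $X$.

### 2.2 A Geometric Mean Inequality

**Theorem 1.** *Suppose that $P_0$ has a log-concave density. For any tests $\psi_1,\dots,\psi_k$, there is a test $\psi$ such that*
$$\beta_\psi(0)\ge\prod_i\beta_i(0)^{w_i}\qquad\text{and}\qquad\beta_\psi(\mu)\le\prod_i\beta_i(\mu)^{w_i}\quad\text{for every }\mu. \tag{2.1}$$
*In particular, if each $\psi_i$ has level $\alpha$, then so does $\psi$.*

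For example, take equal weights and an alternative at which two tests have powers $0.99$ and $0.05$. Random selection has power $0.52$, whereas (2.1) guarantees more than $0.90$.

Since $\Phi$ is log-concave, (2.1) also implies
$$\delta_\psi(\mu)\ge\sum_iw_i\delta_i(\mu).$$
The calibrated Stouffer rule satisfies this bound for one-sided $Z$-tests with nonnegative means. Theorem 1 shows that it can be attained for arbitrary tests.

### 2.3 A Soft Maximum Inequality

At small levels in the Gaussian model, the average of the probit powers can be replaced by a quantity close to their maximum.

**Theorem 2.** *In the Gaussian model, suppose that $z_\alpha>\sqrt{18}$, and put $\eta=z_\alpha-18/z_\alpha$. For any dimension $d$ and any level-$\alpha$ tests $\psi_1,\dots,\psi_k$, there is a level-$\alpha$ test $\psi$ such that*
$$\delta_\psi(\mu)\ge\frac1\eta\log\sum_{i=1}^kw_ie^{\eta\delta_i(\mu)}\qquad\text{for every }\mu\in\mathbb R^d. \tag{2.2}$$

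Consequently, for all $\mu$ and all nonempty sets $I$ of components, the same test satisfies
$$\delta_\psi(\mu)\ge\min_{i\in I}\delta_i(\mu)-\frac1\eta\log\frac1{\sum_{i\in I}w_i}.$$
The cost of combining thus depends only on the total weight of the tests that are good at the true alternative.

For comparison, a Bonferroni correction costs a one-sided $Z$-test $z_{\alpha/k}-z_\alpha\sim(\log k)/z_\alpha$ probit units, for fixed $k$ as $\alpha\to0$. Theorem 2 matches this to first order for arbitrary tests, with no assumption about how they behave at level $\alpha/k$.

At $\alpha=5\times10^{-8}$ we have $\eta>1.94$. Suppose that one of two equally weighted tests has power $0.90$ and the other has negligible power. Random selection gives about $0.45$, Theorem 1 guarantees $0.68$, and Theorem 2 guarantees $0.82$.

The proof bounds the curvature of the set of attainable power vectors. The upper boundary of this set consists of likelihood ratio tests against mixtures, which have convex acceptance regions. Its curvature is governed by a variance on the boundary of such a region. Appendix B bounds that variance by comparing boundary points with points of an inner set chosen through a variational problem.

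### 2.4 Constructing the Combined Test

The theorems obtain a test for all alternatives by compactness. For finitely many nonzero alternatives $\mu_1,\dots,\mu_N$ in the Gaussian model, a convex program suffices. Similar programs are used to compute least favorable distributions (Elliott et al., 2015).

**Algorithm 1.**

1. Compute the powers of the level-$\alpha$ components at each $\mu_j$. Choose one of the two theorems whose conditions hold, and let $q_j$ be the power it guarantees at $\mu_j$.
2. For a probability vector $\pi$, let $L_\pi=\sum_j\pi_je_{\mu_j}$, and let $c_\pi$ be its upper $\alpha$ quantile under $H_0$.
3. Find a minimizer $\pi^*$ of the convex function $\pi\mapsto\sum_j\pi_j\{P_{\mu_j}(L_\pi>c_\pi)-q_j\}$.
4. Reject when $L_{\pi^*}(X)>c_{\pi^*}$.

**Proposition 2.** *With its probabilities and minimizer computed exactly, Algorithm 1 has level $\alpha$ and power at least $q_j$ at every $\mu_j$.*

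The quantile in Step 2 can be approximated by a parametric bootstrap. We do not analyze the Monte Carlo error.

## 3 An Application to Microbiome Association Tests

For a continuous trait, Yu et al. (2024) use the model
$$Y=Ca+Ob+\sigma\varepsilon,\qquad\varepsilon\sim N(0,I_n),\qquad H_0:b=0.$$
Here $C$ is a covariate matrix of rank $q$, and $O$ is the $n\times p$ matrix of relative abundances. We condition on both. The parameters $a$ and $\sigma$ are unknown.

Let $\nu=n-q$. Let $R\in\mathbb R^\nu$ be the residual from regressing $Y$ on $C$, written in an orthonormal basis. Then $R/\sigma\sim N(\mu,I_\nu)$, where $\mu$ is the corresponding projection of $Ob/\sigma$.

Call a test *residual-based* if it depends on $Y$ only through $\Theta=R/|R|$. The MiRKAT statistic is of this form, as is any statistic computed from studentized residuals. Under $H_0$, $\Theta$ is uniform on the sphere, so these tests can be calibrated exactly.

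**Corollary 1.** *Let $\psi_1,\dots,\psi_k$ be residual-based tests of level $\alpha$.*

*(a) If $p+q\le n-2$, there is a residual-based level-$\alpha$ test satisfying (2.1) for all $(a,b,\sigma)$.*

*(b) For any $p$ and any $\nu\ge4$, there is a residual-based level-$\alpha$ test whose power at each $\mu$ falls short of the power guaranteed by (2.1) by at most*
$$\frac{|\mu|\sqrt{1+|\mu|^2}}{2\sqrt{\nu-3}}.$$
*If $z_\alpha>\sqrt{18}$, the same statement holds with (2.2) in place of (2.1).*

The level is exact in both parts. The error in (b) does not depend on $p$ or $k$, and it is small when $1+|\mu|^2$ is small compared with $\sqrt\nu$.

## 4 Efficiency of the Combination

**Theorem 3.** *Let $0<\alpha<1/2$, and consider the Gaussian model with $d=1$, $k=2$ and equal weights.*

*(a) For every $\eta>z_{\alpha/2}$, there are level-$\alpha$ components for which no level-$\alpha$ test satisfies (2.2).*

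*(b) For every $s<0$, there are level-$\alpha$ components for which no level-$\alpha$ test satisfies $\beta_\psi\le\{(\beta_1^s+\beta_2^s)/2\}^{1/s}$ at all alternatives.*

Let $\eta^*(\alpha)$ be the supremum of the rates $\eta>0$ for which (2.2) can be achieved for all dimensions, tests and weights, with $\eta^*(\alpha)=0$ if there are none. Theorems 2 and 3 give, for $0<\alpha<1/2$,
$$z_\alpha-\frac{18}{z_\alpha}\le\eta^*(\alpha)\le z_{\alpha/2}\le z_\alpha+\frac{\log2}{z_\alpha}.$$
The last step uses $\phi(x)/\{1-\Phi(x)\}\ge x$. Hence
$$\eta^*(\alpha)=z_\alpha+O(1/z_\alpha)\qquad(\alpha\to0).$$
Up to an error in the rate that tends to zero, combining any number of arbitrary tests in any dimension is no harder than combining two tests of one normal mean.

## 5 Conclusion and Discussions

In the models considered here, a combined test can inherit the power of its components without splitting the level. The guarantees hold in finite samples and at all alternatives simultaneously. In general, they require more information than the $p$-values.

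Three questions remain open. First, the exact value of $\eta^*(\alpha)$ is unknown. The constant 18 has not been optimized, and at conventional levels such as $0.05$ only Theorem 1 applies. Second, we construct a test for each fixed level and do not know whether these tests can be nested to form a $p$-value. Third, discrete outcomes, including the logistic model, lie outside our assumptions.

## Appendix A: Preliminaries and Proof of Theorem 1

We use two classical inequalities.

**Prékopa–Leindler inequality.** Suppose that $P_0$ has a log-concave density. If nonnegative measurable functions satisfy $f(\sum_iw_ix_i)\ge\prod_if_i(x_i)^{w_i}$ for all $x_1,\dots,x_k$, then $E_0f\ge\prod_i(E_0f_i)^{w_i}$.

**Ehrhard's inequality.** Let $P=N(\mu,I_d)$, let $A,K$ be convex sets with probabilities in $(0,1)$, and let $0\le\varepsilon\le1$. Then
$$\Phi^{-1}P\{(1-\varepsilon)A+\varepsilon K\}\ge(1-\varepsilon)\Phi^{-1}P(A)+\varepsilon\Phi^{-1}P(K).$$

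Tests form a weak-$*$ compact convex subset of $L^\infty(P_0)$, and each map $\psi\mapsto\beta_\psi(\mu)$ is continuous. By the finite intersection property, it suffices to prove Theorems 1 and 2 for finitely many alternatives $\mu_1,\dots,\mu_N$. Put $\mu_0=0$, and write $e_j,P_j,E_j$ for the objects belonging to $\mu_j$.

**Proof of Theorem 1.** If some $\psi_i$ vanishes almost everywhere, take $\psi=0$. Otherwise, all the numbers $b_{ij}=\beta_i(\mu_j)$ are positive. Put $b_j=\prod_ib_{ij}^{w_i}$.

Suppose that no test has $E_0\psi\ge b_0$ and $E_j\psi\le b_j$ for $j=1,\dots,N$. Convex separation gives $c\ge0$ and $\pi_j\ge0$ such that, with $L=\sum_{j\ge1}\pi_je_j$,
$$cb_0-\sum_{j\ge1}\pi_jb_j>\sup_\psi E_0\{(c-L)\psi\}=E_0(c-L)_+. \tag{A.1}$$
This forces $c>0$, so we may take $c=1$. Define
$$c_i=\frac{b_0}{b_{i0}},\qquad L_i=\sum_{j\ge1}\pi_j\frac{b_j}{b_{ij}}e_j.$$

Let $x=\sum_iw_ix_i$. Since $\log e_j$ is affine,
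$$\pi_je_j(x)=\prod_i\Big\{\pi_j\frac{b_j}{b_{ij}}e_j(x_i)\Big\}^{w_i}.$$
If $L_i(x_i)\le c_i$ for all $i$, Hölder's inequality for a sum of $N+1$ terms gives
$$L(x)+\prod_i\{c_i-L_i(x_i)\}^{w_i}\le\prod_ic_i^{w_i}=1.$$
Thus $(1-L(x))_+\ge\prod_i(c_i-L_i(x_i))_+^{w_i}$ for all $x_1,\dots,x_k$. Also,
$$E_0(c_i-L_i)_+\ge E_0\{(c_i-L_i)\psi_i\}=b_0-\sum_{j\ge1}\pi_jb_j>0$$
for every $i$. The Prékopa–Leindler inequality now yields $E_0(1-L)_+\ge b_0-\sum_{j\ge1}\pi_jb_j$, contradicting (A.1). ∎

## Appendix B: A Boundary Variance Inequality

We work in the Gaussian model and write $z=z_\alpha$. Let $\mu_1,\dots,\mu_N$ be nonzero, let $\pi_j>0$, and put $L=\sum_{j\ge1}\pi_je_j$. This function is convex, analytic and nonconstant, so its level sets have measure zero.

Suppose that $A=\{L\le1\}$ has $P_0(A)=1-\alpha$. Set $y_j=\Phi^{-1}P_j(A)$, so that $y_0=z$. On $\partial A$, define
$$\lambda(dx)=\frac{f_0(x)}{|\nabla L(x)|}\,dS(x),$$
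where $f_0$ is the null density and $S$ is surface measure (counting measure if $d=1$). For $u\in\mathbb R^N$, write $U=\sum_{j\ge1}\pi_ju_je_j$.

**Proposition 3.** *Let $z>\sqrt{18}$ and $\eta_0=z-18/z$. Suppose that $u_j=0$ whenever $y_j\ge\eta_0$. Then there is a $c\in\mathbb R$ such that*
$$\int(U-c)^2\,d\lambda\le\sum_{j:\,u_j\ne0}\pi_ju_j^2\,\frac{\phi(y_j)}{\eta_0-y_j}.$$

### B.1 Three Lemmas

We first introduce coordinates near $\partial A$. Choose $x_0$ with $\kappa=1-L(x_0)>0$. On a ray $x_0+\rho\theta$ with $|\theta|=1$, the function $L$ either never exceeds $L(x_0)$ or takes each value $l>L(x_0)$ exactly once, at a point $x(\theta,l)$.

For $|l-1|<\kappa/2$, convexity gives $\partial_\rho L\ge\kappa/(2\rho)$. On this shell, $P_0$ has density $f_0(x)\rho^{d-1}/\partial_\rho L$ in the coordinates $(\theta,l)$. This density is bounded and continuous in $l$. At $l=1$ it represents $\lambda$, which is therefore well defined and finite.

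**Lemma 1.** *For any $u$ and $c$, put $G_h=L-1+h(U-c)$. As $h\to0$,*
$$E_0(G_h)_+=E_0(G_h1_{A^c})+\frac{h^2}2\int(U-c)^2d\lambda+o(h^2).$$

*Proof.* Almost everywhere, $(G_h)_+-G_h1_{A^c}$ equals $(|h(U-c)|-|L-1|)_+$ where $h(U-c)$ and $L-1$ have opposite signs, and is zero elsewhere. Since $|U|\le L\max_j|u_j|$, it is supported on a shell $|L-1|=O(|h|)$, on which $U$ is bounded. Substitute $l=1+hs$ and apply dominated convergence. ∎

For a test $\psi\le1_A$ with $E_0\psi>0$, define
$$\Delta_j(\psi)=y_j-\Phi^{-1}(E_j\psi)\in[0,\infty),\qquad j=0,\dots,N.$$

**Lemma 2.** *Let $K\subset A$ be closed, and suppose that $\psi\le1_K$ almost everywhere and $E_0\psi>0$. For $x\in\partial A$, put $g(x)=\inf_{v\in K}\langle\nabla L(x),x-v\rangle\ge0$. Then*
$$\int g\,e_j\,d\lambda\le\phi(y_j)\Delta_j(\psi),\qquad j=0,\dots,N.$$

*Proof.* Let $A_\varepsilon=(1-\varepsilon)A+\varepsilon\operatorname{conv}K\subset A$. By Ehrhard's inequality,
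$$P_j(A\setminus A_\varepsilon)\le\Phi(y_j)-\Phi(y_j-\varepsilon\Delta_j(\psi)).$$
Fix $x=x(\theta,1)$. Every $v\in A_\varepsilon$ satisfies $\langle\nabla L(x),x-v\rangle\ge\varepsilon g(x)$. On the other hand,
$$\langle\nabla L(x),x-x(\theta,1-\varepsilon s)\rangle=\varepsilon s+o(\varepsilon).$$
Hence, if $0<s<g(x)$, the point $x(\theta,1-\varepsilon s)$ lies in $A\setminus A_\varepsilon$ for all small $\varepsilon$. Fatou's lemma gives
$$\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}P_j(A\setminus A_\varepsilon)\ge\int ge_j\,d\lambda.$$
Comparing the two bounds proves the lemma. ∎

**Lemma 3.** *Let $D(a,b)=a\log(a/b)-a+b$ and $B(r)=4e^r/r^2$. For $a,b>0$ and $r\ge1$,*
$$(a-b)^2\le D(a,b)\{a/r+B(r)b\}.$$
*If $a\le b$, the term $a/r$ can be omitted.*

*Proof.* By homogeneity, take $b=1$ and $a=e^t$. We use the elementary inequality behind Pinsker's inequality, $3(a-1)^2\le(2a+4)D(a,1)$. If $t\le2$, then $(2a+4)/3<e^2\le B(r)$, which proves both claims in this range.

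If $t>2$, then $D(a,1)\ge(t-1)a$, so $(a-1)^2/D(a,1)\le a/(t-1)$. This suffices when $t-1\ge r$. Otherwise, $s=r+1-t$ lies in $(0,r-1)$, so $r/(r-s)\le1+s$ and
$$\frac a{t-1}-\frac ar=\frac{e^r}{r^2}\,se^{1-s}\frac r{r-s}\le\frac{e^r}{r^2}\,s(1+s)e^{1-s}\le B(r).\qquad∎$$

### B.2 Proof of Proposition 3

Assume $u\ne0$. Let $J_\pm=\{j:\pm u_j>0\}$. Unmarked sums below run over $J_+\cup J_-$. Put
$$\zeta=z-\frac{10}z,\qquad m_j=\zeta-y_j>\frac8z,\qquad\omega_j=\frac{\pi_ju_j^2\phi(y_j)}{m_j},\qquad r_j(\psi)=1+m_j\Delta_j(\psi).$$

**Step 1: A pointwise bound.** For $x\in\partial A$ and $v\in A$,
$$\sum_{j=1}^N\pi_jD(e_j(x),e_j(v))=\langle\nabla L(x),x-v\rangle-1+L(v)\le\langle\nabla L(x),x-v\rangle.$$
An index $j\in J_-$ contributes positively to $U(x)-U(v)$ only if $e_j(x)<e_j(v)$. Lemma 3 and the Cauchy–Schwarz inequality therefore give, for any $r_j\ge1$,
$$(U(x)-U(v))_+^2\le\langle\nabla L(x),x-v\rangle\Big\{\sum_{J_+}\frac{\pi_ju_j^2e_j(x)}{r_j}+\sum\pi_ju_j^2B(r_j)e_j(v)\Big\}. \tag{B.1}$$

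**Step 2: A penalty.** We control the last sum in (B.1) by making it the derivative of a penalty. For tests $\psi\le1_A$, define
$$W(\psi)=\sum\pi_ju_j^2\int_0^{E_j\psi}B\big(1+m_j\{y_j-\Phi^{-1}(s)\}\big)\,ds.$$
Suppose $E_0\psi>0$. After substituting $s=\Phi(y_j-t)$ and using $m_j+y_j=\zeta$, the $j$th integral becomes
$$4e\,\phi(y_j)\int_{\Delta_j(\psi)}^\infty\frac{e^{\zeta t-t^2/2}}{(1+m_jt)^2}\,dt.$$
The range $t\le1/(2\zeta)$ contributes at most $e^{1/2}/\{m_jr_j(\psi)\}$ to this last integral. Splitting the remaining range at $\zeta/2$ bounds its contribution by
$$\frac1{m_j^2}\Big\{2\zeta e^{3\zeta^2/8}+\frac4{\zeta^2\phi(\zeta)}\Big\}\le\frac{11.41}{m_j^2\zeta^2\phi(\zeta)}.$$
Here we used $\int_{\mathbb R}e^{\zeta t-t^2/2}dt=1/\phi(\zeta)$ and $2\zeta^3e^{-\zeta^2/8}/\sqrt{2\pi}\le7.41$; the latter expression is largest at $\zeta^2=12$. Consequently,
$$W(\psi)\le18\sum\frac{\omega_j}{r_j(\psi)}+\frac{125}{\zeta^2\phi(\zeta)}\sum\frac{\omega_j}{m_j}. \tag{B.2}$$
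In particular, $W$ is finite. It is also nonnegative, nondecreasing and weak-$*$ continuous.

**Step 3: A comparison test.** Define
$$M_\pm=\min\Big\{\sum_{J_\pm}\frac{\omega_j}{r_j(\psi)}:0\le\psi\le1_A,\ E_0\psi\ge\frac15\Big\},\qquad M=M_++M_-.$$
By compactness, the minima are attained at some $\psi_\pm$. Apply Theorem 1 to $\psi_\pm$ and $1_A$ with weights $1/20$ and $19/20$. Multiply the resulting test by $1_A$ and call it $\chi_\pm$. Since $\alpha<0.01$,
$$E_0\chi_\pm\ge5^{-1/20}(1-\alpha)-\alpha\ge0.9.$$
Log-concavity of $\Phi$ gives $\Delta_j(\chi_\pm)\ge\Delta_j(\psi_\pm)/20$, and hence $r_j(\chi_\pm)\ge r_j(\psi_\pm)/20$. Thus $\chi=\min(\chi_+,\chi_-)$ satisfies
$$E_0\chi\ge0.8,\qquad\sum\frac{\omega_j}{r_j(\chi)}\le20M. \tag{B.3}$$
Let $c$ be a median of $U$ under the measure $\chi\,dP_0$, and put $T=5W(\chi)>0$.

**Step 4: The inner set.** Let $\psi$ minimize $W(\psi)-TE_0\psi$ over $0\le\psi\le\chi1_{\{U\le c\}}$. At $\chi1_{\{U\le c\}}$, the objective is at most $T/5-2T/5$. Since $W\ge0$, the minimizer has $E_0\psi\ge1/5$.

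Write $r_j=r_j(\psi)$. For a measurable set $F$, compare $\psi$ with $\psi(1-\varepsilon1_F)$ and differentiate at $\varepsilon=0$. This gives
$$\int_F\psi\Big\{\sum\pi_ju_j^2B(r_j)e_j-T\Big\}dP_0\le0.$$
Since $F$ is arbitrary, $\psi\le1_K$ almost everywhere, where
$$K=\Big\{v\in A:\ U(v)\le c,\ \sum\pi_ju_j^2B(r_j)e_j(v)\le T\Big\}.$$
Apply (B.1) with $v\in K$ and take the infimum over $v$. With $g$ as in Lemma 2,
$$(U(x)-c)_+^2\le g(x)\Big\{\sum_{J_+}\frac{\pi_ju_j^2e_j(x)}{r_j}+T\Big\}.$$
Integrate and apply Lemma 2, noting that $\Delta_0(\psi)\le z-\Phi^{-1}(1/5)\le z+1$. We obtain
$$\begin{aligned}\int(U-c)_+^2d\lambda&\le\sum_{J_+}\omega_j\Big(1-\frac1{r_j}\Big)+(z+1)\phi(z)T\\&\le\sum_{J_+}\omega_j-M_++(z+1)\phi(z)T.\end{aligned}$$
The second line holds because $\psi$ is feasible in the definition of $M_+$.

**Step 5: Collecting the terms.** Repeat Step 4 with $(-u,-c)$ in place of $(u,c)$, keeping the same $\chi$ and $T$. Add the two bounds and use (B.2) and (B.3):
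$$\int(U-c)^2d\lambda\le\sum\omega_j-\{1-3600(z+1)\phi(z)\}M+\frac{1250(z+1)\phi(z)}{\zeta^2\phi(\zeta)}\sum\frac{\omega_j}{m_j}.$$
For $z\ge\sqrt{18}$, we have $3600(z+1)\phi(z)<1$ and
$$z\cdot\frac{1250(z+1)\phi(z)}{\zeta^2\phi(\zeta)}=\frac{1250(1+1/z)}{(1-10/z^2)^2}\,e^{-10+50/z^2}<8.$$
Indeed, both expressions decrease in $z$, and at $z=\sqrt{18}$ they are below $0.93$ and $5.72$, respectively. Therefore
$$\int(U-c)^2d\lambda\le\sum\omega_j\Big(1+\frac8{zm_j}\Big)\le\sum\frac{\pi_ju_j^2\phi(y_j)}{m_j-8/z}.$$
Since $m_j-8/z=\eta_0-y_j$, the proof is complete. ∎

## Appendix C: Proof of Theorem 2

A component that almost never rejects can be replaced by the constant test $1-\alpha$. We may thus assume that all $\delta_i$ are finite. By continuity in $\mu$, it suffices to consider nonzero alternatives.

Fix nonzero $\mu_1,\dots,\mu_N$, and let
$$\mathcal D=\{a\in\mathbb R^N:\text{ some level-}\alpha\text{ test has }\delta_\psi(\mu_j)\ge a_j\text{ for all }j\}.$$
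This set is nonempty, closed, decreasing and bounded above. We show that its image under $a\mapsto(e^{\eta a_j})_j$ is convex whenever $0<\eta<\eta_0=z-18/z$. That gives (2.2) at these alternatives, and closedness allows $\eta\uparrow\eta_0$.

Take $a,b\in\mathcal D$. For $0\le t\le1$, define
$$\xi_j(t)=\eta^{-1}\log\{(1-t)e^{\eta a_j}+te^{\eta b_j}\},\qquad s(t)=\min\{s:\xi(t)-s\mathbf1\in\mathcal D\}.$$
The function $s$ is continuous, and $s(0),s(1)\le0$. Suppose, for a contradiction, that it has a positive maximum $s^*$ at $t^*\in(0,1)$.

Put $q_j(t)=\Phi(\xi_j(t)-s^*)$. Every $q(t)$ lies in the closed convex set of vectors dominated by a level-$\alpha$ power vector, and $q(t^*)$ lies on its boundary. Hence there is a nonzero $\pi\ge0$ such that $\sum_j\pi_jq_j(t^*)$ is the largest $\pi$-weighted power of any level-$\alpha$ test.

Discard the indices with $\pi_j=0$. By the Neyman–Pearson lemma, the maximizing test is unique almost everywhere. After rescaling $\pi$, it accepts on $A=\{L\le1\}$, as in Appendix B. Its power vector dominates $q(t^*)$ and has the same weighted sum, so
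$$q_j(t^*)=P_j(A^c),\qquad\xi_j(t^*)-s^*=-y_j.$$

Write $v_j=\xi_j'(t^*)$. Since $\xi_j''=-\eta(\xi_j')^2$,
$$q_j'(t^*)=\phi(y_j)v_j,\qquad q_j''(t^*)=-\phi(y_j)(\eta-y_j)v_j^2.$$
Moreover, $\sum_j\pi_jq_j'(t^*)=0$, because $t^*$ maximizes $\sum_j\pi_jq_j(t)$.

Choose $u_j=(\eta_0-y_j)_+v_j$, and let $c$ be given by Proposition 3. For small $h$, all $1+hu_j$ and $1+hc$ are positive. Some level-$\alpha$ test has power vector at least $q(t^*+h)$. Therefore, by Lemma 1,
$$\begin{aligned}\sum_j\pi_j(1+hu_j)q_j(t^*+h)&\le(1+hc)\alpha+E_0\{L-1+h(U-c)\}_+\\&=\sum_j\pi_j(1+hu_j)q_j(t^*)+\frac{h^2}2\int(U-c)^2d\lambda+o(h^2).\end{aligned}$$
Compare the terms of order $h^2$ and apply Proposition 3:
$$\sum_j\pi_j\phi(y_j)v_j^2\{2(\eta_0-y_j)_+-(\eta-y_j)\}\le\sum_j\pi_j\phi(y_j)v_j^2(\eta_0-y_j)_+.$$
Since $(\eta_0-y_j)_+-(\eta-y_j)\ge\eta_0-\eta>0$, every retained $v_j$ is zero.

It follows that $a_j=b_j$ and $q_j(t^*)=\Phi(a_j-s^*)<\Phi(a_j)$ for every retained index. As $a\in\mathcal D$, this contradicts the maximality of $\sum_j\pi_jq_j(t^*)$. Thus $\xi(t)\in\mathcal D$ for all $t$. ∎

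## Appendix D: Remaining Proofs

**Proof of Proposition 1.** For large $M$, let $T_i=\max(X_i,\,X_{i+2}/M-M)$, $i=1,2$. These statistics are convex and independent, with continuous distributions. Their upper-tail $p$-values are therefore independent and uniform under $H_0$.

As $M\to\infty$, their null distribution functions converge uniformly to $\Phi$. Under
$$\mu=(-M,\,-M,\,M(M+t_1),\,M(M+t_2)),$$
we have $T_i\to t_i$ in probability. We can thus choose two alternatives under which $(p_1,p_2)$ tends to $(0.95\alpha,0.95)$ and to $(0.95,0.95\alpha)$, respectively.

A decreasing set containing both $(0.9\alpha,0.9)$ and $(0.9,0.9\alpha)$ has area at least $1.62\alpha-0.81\alpha^2>\alpha$. So $R$ omits one of these points, together with every point above it. The corresponding alternative proves the claim for a large $M$ that does not depend on $R$. ∎

**Proof of Proposition 2.** Consider the payoff $\sum_j\pi_j\{1-\beta_\psi(\mu_j)-q_j\}$ over probability vectors $\pi$ and level-$\alpha$ tests $\psi$. Its maximum over $\psi$ is the function in Step 3, which is therefore convex. By the chosen theorem, a maximin test has power at least $q_j$ for every $j$. By the minimax theorem, this test maximizes the payoff at $\pi^*$. Uniqueness in the Neyman–Pearson lemma identifies it with the test in Step 4. ∎

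**Proof of Corollary 1.** Write $X=R/\sigma$.

(a) The vector $\mu$ ranges over a subspace $V$ of dimension $r\le\nu-2$; the case $r=0$ is trivial. Given $|X|=s$, the direction $\Theta$ has density proportional to $\exp(s\langle\mu,\theta\rangle)$ on the sphere. Its projection onto $V$ is sufficient for this family. The null density of the projection is proportional to $(1-|v|^2)^{(\nu-r-2)/2}$ on the unit ball, and so is log-concave.

Replace each test by its conditional expectation given this projection, and apply Theorem 1. This gives one level-$\alpha$ test satisfying (2.1) conditionally, for every natural parameter $s\mu$. Integrating over $s$ and using Hölder's inequality proves (a).

(b) Apply the relevant theorem to $X$, obtaining $\psi$. Define $\widetilde\psi(\theta)=E\psi(\rho\theta)$, where $\rho$ has the $\chi_\nu$ distribution. This test has the same size as $\psi$.

Given $\Theta=\theta$, the law of $|X|$ is the $\chi_\nu$ law tilted by $\exp(\rho\langle\mu,\theta\rangle)$. Every exponential tilt of this law has a log-density with second derivative at most $-1$, and hence variance at most one (Brascamp and Lieb, 1976). Its Kullback–Leibler divergence from $\chi_\nu$ is therefore at most $\langle\mu,\theta\rangle^2/2$. By Pinsker's inequality,
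$$|\beta_{\widetilde\psi}(\mu)-\beta_\psi(\mu)|\le\tfrac12E_\mu|\langle\mu,\Theta\rangle|.$$
Rotating $\mu$ onto the first axis gives
$$E_\mu\langle\mu,\Theta\rangle^2\le|\mu|^2\,E_\mu X_1^2\;E(1/\chi^2_{\nu-1})=\frac{|\mu|^2(1+|\mu|^2)}{\nu-3},$$
which proves (b). ∎

**Proof of Theorem 3.** We begin with an observation. Suppose that $h>0$ and $\beta_\psi(\pm m)\le C\Phi(h-m)$ for all large $m$. Since $\Phi(h-m)\le e^{-(m-h)^2/2}$ for $m>h$, the integrals $E_0\{\psi(X)e^{m(\pm X-h)}\}$ stay bounded as $m\to\infty$. Hence $\psi=0$ almost everywhere on $\{|x|>h\}$. If $h<z_{\alpha/2}$, the test cannot have level $\alpha$.

For small $\varepsilon>0$, put $h_1=z_{\alpha/2+\varepsilon}$ and $h_2=z_{\alpha/2-\varepsilon}$. Let the two components accept on $[-h_2,h_1]$ and $[-h_1,h_2]$. Both have level $\alpha$. At each of $\pm m$, their probit powers are at least $m-h_1$ and $m-h_2$, in some order.

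(a) Inequality (2.2) would give $\delta_\psi(\pm m)\ge m-h$, where
$$e^{-\eta h}=\tfrac12(e^{-\eta h_1}+e^{-\eta h_2}).$$
The function $f(a)=e^{-\eta z_a}$ has $f'>0$ and $(\log f')'(a)=(\eta-z_a)/\phi(z_a)$. It is thus strictly convex near $\alpha/2$ when $\eta>z_{\alpha/2}$. For small $\varepsilon$, this gives $0<h<z_{\alpha/2}$, and the observation applies.

(b) The proposed bound implies $\beta_\psi(\pm m)\le2^{1/|s|}\Phi(h_1-m)$. Since $0<h_1<z_{\alpha/2}$, the observation applies again. ∎
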